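\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\VoI}{\operatorname{VoI}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ee}{\mathrm{e}}

\title{\LARGE\bf A Short Proof of the Approximate Nash Property of Boltzmann Sensor Policies in Multi-team Dynamic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sensors that share a wireless channel must weigh the benefit of each transmission against a price set by the traffic of the others. Aggarwal, Zaman, Bastopcu and Ba\c{s}ar model this as a finite-horizon game among $N$ sensor--controller teams with independent linear plants. Their main theorem states that, with the controllers held at the certainty-equivalent policy, a mean-field Boltzmann sensor policy with parameter $\alpha$ is approximately Nash against all centralized sensor deviations. We give a short, self-contained proof from one telescoping identity, one variance bound, and the equilibrium equation at the last time instant. For communication weight $\lambda$ and type-distribution mismatch $\epsilon_{P,N}$, the gain from deviating is at most $1/(\ee\alpha)+\lambda(1/(2\sqrt N)+1/N+\epsilon_{P,N})$. The original bound, which is written in terms of the value of information, follows on every sample path. For horizon $T$, a separate coupling argument shows that the approximate mean-field equilibrium exists for every $\alpha>0$ and is unique if $\alpha\lambda T\le1$.
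\end{abstract}

\section{Introduction}
When many control loops use one channel, each transmission improves the sender's control performance and makes the channel more expensive for everyone. Aggarwal, Zaman, Bastopcu and Ba\c{s}ar \cite{AZBB} study this conflict as a game among $N$ teams, each made up of a sensor and a controller. They replace the channel load by a deterministic trajectory and let each sensor transmit with a probability that is a logistic function of $\alpha$ times its value of information (VoI). Their main theorem \cite[Theorem~2]{AZBB} keeps the controllers fixed and bounds what a team can gain by changing its sensor policy. The bound is
\begin{align}\label{eq:original}
\mathcal O\Big(\frac{1}{1+\min_{k\in[\bar T]}\exp(\alpha|\VoI_k|)}\Big)+\mathcal O\Big(\frac1{\sqrt N}+\epsilon_{P,N}\Big),
\end{align}
where $[\bar T]$ is the set of instants with $\VoI_k\ne0$, and $\epsilon_{P,N}$ is the distance between the empirical and limiting type distributions.

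The proof in \cite{AZBB} passes through four lemmas and two propositions. Most of the effort goes into the first term of \eqref{eq:original}. One backward induction controls the growth of the state-action value functions, a second carries the smallest nonzero $|\VoI_k|$ through the Bellman recursion, and a further argument handles the initial instant.

In this paper, we show that these three steps can be dropped. A wrong sensor action costs exactly $|\VoI_k|$, and the Boltzmann policy takes it with probability $1/(1+\exp(\alpha|\VoI_k|))$. The product is at most $1/(\ee\alpha)$ in every state. This looks weaker than \eqref{eq:original}, but for large $\alpha$ it is not: the equilibrium equation at the last instant forces the first fraction in \eqref{eq:original} to be at least $\min\{1/4,1/(\alpha\lambda)\}$, where $\lambda$ is the weight on communication. The smallest VoI therefore never has to be tracked.

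\subsection{Related Works}
\subsubsection{Team games and the value of information}
The model, the controller and the Boltzmann sensor policy below are those of \cite{AZBB}, which builds on the single-team VoI of Soleymani, Baras and Hirche \cite{SBH}. We know of no earlier proof of \eqref{eq:original} other than the one in \cite{AZBB}.

\subsubsection{Boltzmann mean-field equilibria}
The closest general result is due to Cui and Koeppl \cite{CK}. For finite state spaces, they prove existence, contraction at high temperature, and a qualitative approximate Nash property of Boltzmann equilibria; see also \cite{EFCK}. Passing from the mean-field game to the finite game by a variance estimate is classical \cite{HCM}, and \cite{YGH} does so for approximate equilibria. Our Lemma~\ref{lem:load} is this standard step, and corresponds to \cite[Lemma~1]{AZBB}.

\subsubsection{Regret identities and coupling}
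Lemma~\ref{lem:regret} is the performance difference identity of Kakade and Langford \cite{KL}, in the action-gap form found for instance in \cite[Lemma~F.1]{DMMZ}. It is well known that a softmax policy loses at most a multiple of the temperature; see, e.g., \cite[Lemma~5.5]{KVYZ}. In a fixed finite discounted decision process, the error caused by entropy regularization is even exponentially small \cite{MC}. Our Appendix uses Doeblin's coupling method \cite{Lin}, which is applied to mean-field dynamics in \cite{Mon}. None of these tools is ours, and we prove the forms that we need.

The contributions of this paper are the following.
\begin{enumerate}
\item We prove \eqref{eq:original} for the same policies and the same deviations as in \cite{AZBB} (Theorem~\ref{thm:nash}). The new ingredient is the last-instant equation, which reduces \eqref{eq:original} to the elementary estimate above. The proof also determines the gain from deviating up to $\mathcal O(1/\sqrt N+\epsilon_{P,N})$.
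\item We obtain existence for all $\alpha>0$, and uniqueness for $\alpha\lambda T\le1$, from a single Lipschitz estimate (Theorem~\ref{thm:fixed}). This covers \cite[Proposition~3 and Theorem~1]{AZBB}, where uniqueness requires $2\alpha\lambda T<1$. The proof of Theorem~\ref{thm:nash} does not use this estimate.
\end{enumerate}

\subsection{Organization of the paper}
Sections~\ref{sec:finite} and~\ref{sec:mf} set up the finite and mean-field games, and Section~\ref{sec:eq} states the existence and uniqueness result, whose proof is in the Appendix. The main theorem is proved in Sections~\ref{sec:perf} and~\ref{sec:nash}. Section~\ref{sec:conc} discusses its rate and scope.

\textbf{Notations:} We write $[N]:=\{1,\dots,N\}$ for the teams and $[T]:=\{0,\dots,T-1\}$ for the instants. Sums over $k$ run over $[T]$. Further, $\|x\|_M^2:=x^\top Mx$, $\II[\cdot]$ is an indicator, $\ee$ is Euler's number, and $s(t):=1/(1+\exp(-t))$.

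\section{Finite-Team Game Problem}\label{sec:finite}
Team $i$ has a type $\omega_i$ in a finite set $\Omega$. Let $\PP_N$ be the empirical distribution of the types, let $\PP$ be the type distribution of the limiting population, and put $\epsilon_{P,N}:=\sum_{\omega}|\PP_N(\omega)-\PP(\omega)|$. The type determines matrices $A$, $B$, $Q\succeq0$, $R\succ0$, a noise covariance $K_W$, and an initial law with mean $\nu$ and finite second moment. We suppress this dependence when no confusion can arise. The plant of team $i$ obeys
\begin{align*}
X^i_{k+1}=AX^i_k+BU^i_k+W^i_k,\qquad W^i_k\sim\mathcal N(0,K_W).
\end{align*}
Its sensor randomizes by means of uniform variables $\theta^i_k$ on $[0,1]$. The primitive variables $X^i_0,W^i_k,\theta^i_k$, for $i\in[N]$ and $k\in[T]$, are mutually independent.

At instant $k$ the sensor picks $\gamma^i_k\in\{0,1\}$. One step later the controller receives $y^i_{k+1}=X^i_k$ if $\gamma^i_k=1$, and an empty symbol otherwise. A \emph{centralized} sensor policy $\xi\in\Xi^{cen,i}$ makes $\gamma^i_k$ a measurable function of
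\begin{align*}
X^i_{0:k},\quad y^i_{1:k},\quad U^i_{0:k-1},\quad \theta^i_{0:k},\quad (\gamma^j_{0:k-1})_{j\in[N]}.
\end{align*}
The policy is \emph{decentralized} if it ignores the actions of the other teams. With $\lambda>0$, team $i$ pays
\begin{align}\label{eq:cost}
J^N_i:=\frac1T\,\EE\sum_k\Big[\|X^i_k\|_Q^2+\|U^i_k\|_R^2+\lambda\gamma^i_k\cdot\frac1N\sum_{j\in[N]}\gamma^j_k\Big].
\end{align}

As in \cite[Theorem~2]{AZBB}, every team uses the certainty-equivalent controller $\pi^*$, which we now recall with the team index dropped. Starting from $P_T=0$, let
\begin{align*}
\hat R_k&:=R+B^\top P_{k+1}B, & L_k&:=\hat R_k^{-1}B^\top P_{k+1}A,\\
\Gamma_k&:=L_k^\top\hat R_kL_k, & P_k&:=Q+A^\top P_{k+1}A-\Gamma_k.
\end{align*}
Then $\pi^*$ is given by
\begin{align*}
U_k=-L_kZ_k,\qquad Z_0=\nu,\qquad Z_{k+1}=A\big((1-\gamma_k)Z_k+\gamma_kX_k\big)+BU_k.
\end{align*}
Under any sensor policy, the error $e_k:=X_k-Z_k$ satisfies
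\begin{align}\label{eq:error}
e_{k+1}=(1-\gamma_k)Ae_k+W_k,
\end{align}
and $W_k$ is independent of $(X_k,Z_k,\gamma_k)$. Since $\|e_{k+1}\|\le\|A\|\|e_k\|+\|W_k\|$, the second moments of $e_k$, and hence of $X_k$ and $U_k$, are bounded uniformly over sensor policies. Completing the square gives
\begin{align*}
\|x\|_Q^2+\|u\|_R^2+\|Ax+Bu\|_{P_{k+1}}^2=\|x\|_{P_k}^2+\|u+L_kx\|_{\hat R_k}^2.
\end{align*}
We evaluate this at $(X_k,U_k)$, take expectations and sum over $k$. For every sensor policy, the result is
\begin{align}\label{eq:square}
\EE\sum_k\big[\|X_k\|_Q^2+\|U_k\|_R^2\big]=\EE\|X_0\|_{P_0}^2+\sum_k\tr(P_{k+1}K_W)+\EE\sum_k\|e_k\|_{\Gamma_k}^2.
\end{align}

\section{Networked Mean-Field Team Game}\label{sec:mf}
In the mean-field game, the load $\frac1N\sum_j\gamma^j_k$ in \eqref{eq:cost} is replaced by the entries of a deterministic trajectory $g\in[-1,1]^T$. By \eqref{eq:square}, the sensor then minimizes $\EE\sum_k[\|e_k\|^2_{\Gamma_k}+\lambda g_k\gamma_k]$ subject to \eqref{eq:error}. The Bellman recursion of this problem is $V^g_T:=0$ and
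\begin{align}\label{eq:bellman}
\begin{split}
\calQ^g_k(x,a)&:=\|x\|_{\Gamma_k}^2+\lambda g_ka+\EE\,V^g_{k+1}\big((1-a)Ax+W_k\big),\\
V^g_k(x)&:=\min_{a\in\{0,1\}}\calQ^g_k(x,a).
\end{split}
\end{align}
The recursion preserves measurability and quadratic growth, so all expectations below are finite.

\begin{definition}
The \emph{value of information} is $\VoI^g_k(x):=\calQ^g_k(x,0)-\calQ^g_k(x,1)$.\footnote{As in the appendices of \cite{AZBB}, the cost-to-go is not divided by $T$. Dividing it by $T$ amounts to replacing $\alpha$ by $\alpha/T$ throughout.} For $\alpha>0$, the \emph{threshold policy} $\zeta^*$ and the \emph{Boltzmann policy} $\hat\zeta$ are the decentralized policies that take, respectively, the actions
\begin{align*}
\II\big[\VoI^g_k(e_k)\ge0\big]\qquad\text{and}\qquad\II\big[\theta_k\le s(\alpha\VoI^g_k(e_k))\big].
\end{align*}
\end{definition}

\section{Mean-Field Team Equilibrium Analysis}\label{sec:eq}
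Let $m^\omega_k(g)$ be the probability that a team of type $\omega$ transmits at instant $k$ when it follows the Boltzmann policy for $g$ from instant $0$ onward. The mean-field operator $\calT:[-1,1]^T\to[0,1]^T$ is
\begin{align*}
[\calT(g)]_k:=\sum_{\omega\in\Omega}\PP(\omega)\,m^\omega_k(g).
\end{align*}

\begin{definition}
An \emph{$\alpha$--approximate mean-field team equilibrium} (MFTE) consists of a trajectory $g$ with $g=\calT(g)$, the controller $\pi^*$, and the Boltzmann policy $\hat\zeta$ for $g$.
\end{definition}

\begin{theorem}\label{thm:fixed}
An $\alpha$--approximate MFTE exists for every $\alpha>0$. If $\alpha\lambda T\le1$, then $\calT$ is a contraction in the sup norm and the $\alpha$--approximate MFTE is unique.
\end{theorem}
\begin{proof}
The Appendix shows that $\calT$ is Lipschitz with constant $\frac14\alpha\lambda T(1+\exp(\alpha\lambda T))$. Being a continuous self-map of a cube, $\calT$ has a fixed point by Brouwer's theorem. If $\alpha\lambda T\le1$, the constant is at most $(1+\ee)/4<1$.
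\end{proof}

In the next three sections, $g$ is any fixed point of $\calT$, and we omit the superscript $g$. No restriction is placed on $\alpha>0$.

\section{Performance of Mean-Field Approximation}\label{sec:perf}
Fix $i\in[N]$, and let every team $j\ne i$ follow $\hat\zeta$, with actions $\hat\gamma^j_k$. Because $(\gamma^i_k)^2=\gamma^i_k$, the last term of \eqref{eq:cost} equals $\lambda\gamma^i_kh_k$, where
\begin{align*}
h_k:=\frac1N\Big(1+\sum_{j\ne i}\hat\gamma^j_k\Big).
\end{align*}
Each $\hat\gamma^j_k$ is a function of the primitive variables of team $j$ alone. Thus $h_k$ is independent of $X^i_0$ and is the same random variable whatever policy team $i$ uses.

\begin{lemma}\label{lem:load}
For every $k\in[T]$, we have $\EE|h_k-g_k|\le\frac1{2\sqrt N}+\frac1N+\epsilon_{P,N}$.
\end{lemma}
\begin{proof}
The $\hat\gamma^j_k$, $j\neq i$, are independent Bernoulli variables, so $h_k$ has standard deviation at most $1/(2\sqrt N)$. Since $g=\calT(g)$, its bias is
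\begin{align*}
\EE h_k-g_k=\frac{1-m^{\omega_i}_k(g)}N+\sum_\omega\big(\PP_N(\omega)-\PP(\omega)\big)m^\omega_k(g),
\end{align*}
which is at most $1/N+\epsilon_{P,N}$ in absolute value.
\end{proof}

\section{Approximate Nash Equilibrium Analysis}\label{sec:nash}
From here on, signals without a team index belong to team $i$. Its initial state may be random or, as in \cite{AZBB}, given; in the latter case all expectations are conditional on it. Write $J^N_i(\xi)$ for the cost \eqref{eq:cost} when all teams use $\pi^*$, sensor $i$ uses $\xi$, and the other sensors use $\hat\zeta$. The quantity to be bounded is the gain
\begin{align*}
G^N_i:=J^N_i(\hat\zeta)-\inf_{\xi\in\Xi^{cen,i}}J^N_i(\xi).
\end{align*}
We first record that the mean-field cost of a policy is the optimal cost plus the price of its wrong actions.

\begin{lemma}\label{lem:regret}
Let $\xi\in\Xi^{cen,i}$ generate $(e_k,\gamma_k)$. Put $r_k:=0$ if $\gamma_k=\II[\VoI_k(e_k)\ge0]$, and $r_k:=|\VoI_k(e_k)|$ otherwise. Then
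\begin{align}\label{eq:regret}
\EE\sum_k\big[\|e_k\|_{\Gamma_k}^2+\lambda g_k\gamma_k\big]=\EE V_0(e_0)+\EE\sum_kr_k.
\end{align}
\end{lemma}
\begin{proof}
By the definition of the VoI, $r_k=\calQ_k(e_k,\gamma_k)-V_k(e_k)$. As $W_k$ is independent of $(e_k,\gamma_k)$, equations \eqref{eq:error} and \eqref{eq:bellman} give
\begin{align*}
\EE r_k=\EE\big[\|e_k\|_{\Gamma_k}^2+\lambda g_k\gamma_k+V_{k+1}(e_{k+1})-V_k(e_k)\big].
\end{align*}
Sum over $k$ and use $V_T=0$.
\end{proof}

We can now state the main result. Parts (a) and (b) together give \eqref{eq:original}, which is \cite[Theorem~2]{AZBB}. The VoI appearing there is random, and we prove the bound for every realization, so it also holds in expectation.

\begin{theorem}\label{thm:nash}
Consider any $\alpha$--approximate MFTE with $\alpha>0$, any $N\ge1$ and any $i\in[N]$. Let $v_k:=\VoI_k(e_k)$ along the trajectory of team $i$ under $\hat\zeta$, and define
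\begin{align*}
\epsilon_a:=\frac1T\sum_k\EE\Big[\frac{|v_k|}{1+\exp(\alpha|v_k|)}\Big],\qquad
\epsilon_b:=\lambda\Big(\frac1{2\sqrt N}+\frac1N+\epsilon_{P,N}\Big).
\end{align*}
\begin{enumerate}
\item[(a)] We have $|G^N_i-\epsilon_a|\le\epsilon_b$ and $\epsilon_a\le1/(\ee\alpha)$. In particular,
\begin{align*}
J^N_i(\hat\zeta)\le\inf_{\xi\in\Xi^{cen,i}}J^N_i(\xi)+\epsilon_a+\epsilon_b.
\end{align*}
\item[(b)] On every sample path, the set $[\bar T]:=\{k\in[T]:v_k\ne0\}$ is nonempty and
\begin{align*}
\epsilon_a\le C\,D,\qquad D:=\frac1{1+\min_{k\in[\bar T]}\exp(\alpha|v_k|)}.
\end{align*}
The constant $C$ depends only on the model data and, if it is given, on $X^i_0$. It does not depend on $\alpha$, $N$ or $g$. For $\alpha\lambda\ge4$ one may take $C=\lambda/\ee$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By \eqref{eq:square} and \eqref{eq:regret}, there is a number $J^\circ$ such that, for every $\xi\in\Xi^{cen,i}$,
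\begin{align*}
J^N_i(\xi)=J^\circ+\frac1T\,\EE\sum_k\big[r_k+\lambda\gamma_k(h_k-g_k)\big].
\end{align*}
Given $e_k$, the Boltzmann policy departs from the threshold action with probability $1/(1+\exp(\alpha|v_k|))$. Its value of $\frac1T\EE\sum_kr_k$ is therefore $\epsilon_a$, and $\epsilon_a\le\max_{t\ge0}t\exp(-\alpha t)=1/(\ee\alpha)$. Denoting its actions by $\hat\gamma_k$ and keeping $\gamma_k,r_k$ for $\xi$, we get
\begin{align*}
J^N_i(\hat\zeta)-J^N_i(\xi)=\epsilon_a-\frac1T\,\EE\sum_kr_k+\frac\lambda T\,\EE\sum_k(\hat\gamma_k-\gamma_k)(h_k-g_k).
\end{align*}
The last term is at most $\epsilon_b$ in absolute value, by Lemma~\ref{lem:load}. Since $r_k\ge0$ for every $\xi$, we have $G^N_i\le\epsilon_a+\epsilon_b$. Since $r_k=0$ for $\xi=\zeta^*$, we have $G^N_i\ge\epsilon_a-\epsilon_b$.

(b) Put $p:=g_{T-1}$. Because $V_T=0$, we have $\VoI_{T-1}(x)=-\lambda p$ for every type and every $x$. The last coordinate of $g=\calT(g)$ thus reads
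\begin{align}\label{eq:last}
p=\frac1{1+\exp(\alpha\lambda p)}.
\end{align}
Hence $p>0$, $T-1\in[\bar T]$, and $D\ge p$. Either $\alpha\lambda p>1$, or \eqref{eq:last} gives $p\ge1/(1+\ee)>1/4$. Consequently,
\begin{align}\label{eq:floor}
D\ge p\ge\min\Big\{\frac14,\frac1{\alpha\lambda}\Big\}.
\end{align}
If $\alpha\lambda\ge4$, then $\epsilon_a\le1/(\ee\alpha)\le(\lambda/\ee)D$. If $\alpha\lambda<4$, then $D\ge1/4$, and it suffices to bound $\epsilon_a$ by a constant. As $g\in[0,1]^T$, we have $V_0\ge0$, so \eqref{eq:regret} yields $\epsilon_a\le\lambda+\frac1T\EE\sum_k\|e_k\|^2_{\Gamma_k}$. The right side is bounded uniformly over sensor policies, as noted after \eqref{eq:error}.
\end{proof}

\section{Conclusion \& Discussions}\label{sec:conc}
We have derived the approximate Nash theorem of \cite{AZBB} from the identity \eqref{eq:regret}, a variance bound, and the scalar equation \eqref{eq:last}. We close with a remark on its rate and one on its scope.

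The introduction of \cite{AZBB} reads the first term of \eqref{eq:original} as exponential decay in $\alpha$. The bound is correct, but this reading is not, because the smallest nonzero $|\VoI_k|$ depends on $\alpha$ through the equilibrium. Indeed, the last instant alone contributes $\lambda p^2/T$ to $\epsilon_a$, so \eqref{eq:floor} gives
\begin{align*}
\frac1{\lambda T\alpha^2}\le\epsilon_a\le\frac1{\ee\alpha}\qquad\text{for }\alpha\lambda\ge4.
\end{align*}
By Theorem~\ref{thm:nash}(a), $\epsilon_a$ is the limit of the actual gain as $N\to\infty$ and $\epsilon_{P,N}\to0$. That limit therefore decays only polynomially in $\alpha$.

Like the inequality in \cite[Theorem~2]{AZBB}, Theorem~\ref{thm:nash} holds the controller at $\pi^*$. It does not extend to joint deviations in which the controller draws inferences from silence, a possibility set aside in \cite[Section~VIII]{AZBB}. To see this, take one scalar type with $A=B=Q=R=\lambda=1$, $T=3$, and $X_0$ uniform on $[-3,-2]\cup[2,3]$. Then $\Gamma_1=1/2$, $\Gamma_2=0$, and $\VoI_0(e_0)=e_0^2/2-g_0\ge1$. In equilibrium, it follows that
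\begin{align*}
\tfrac12\EE e_1^2+\EE\sum_k\gamma_kh_k\ge\tfrac12K_W+s(\alpha)^2.
\end{align*}
Now let team $i$ transmit only at $k=0$ and only if $X_0<0$, and let its controller set $Z_1=5/2+U_0$ upon silence. The same quantity is then at most $K_W/2+1/48+1/2$, while \eqref{eq:square} still holds with its other terms unchanged. For every $N$, the team gains at least $(s(\alpha)^2-25/48)/3$, which tends to $23/144$ as $\alpha\to\infty$.

\section*{Appendix}
We prove the estimate used in Theorem~\ref{thm:fixed}: for $g,g'\in[-1,1]^T$ and $\Delta:=g-g'$,
\begin{align}\label{eq:lip}
\|\calT(g)-\calT(g')\|_\infty\le\tfrac14\alpha\lambda T\big(1+\exp(\alpha\lambda T)\big)\|\Delta\|_\infty.
\end{align}
Changing $g$ alters both the transmission probability at a given error and the law of the error. The computation in \cite[Appendix~I]{AZBB} treats the first effect, and the coupling below accounts for both.

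\begin{proof}[Proof of \eqref{eq:lip}]
It suffices to bound $|m^\omega_k(g)-m^\omega_k(g')|$ for a fixed type $\omega$.

\textbf{1)} Define the intervals
\begin{align*}
I_k:=\Big[\lambda\sum_{t=k}^{T-1}\min\{\Delta_t,0\},\ \lambda\sum_{t=k}^{T-1}\max\{\Delta_t,0\}\Big],\qquad I_T:=\{0\}.
\end{align*}
If $V^g_{k+1}-V^{g'}_{k+1}$ takes values in $I_{k+1}$, then by \eqref{eq:bellman} $\calQ^g_k-\calQ^{g'}_k$ takes values in $I_k$, and so does $V^g_k-V^{g'}_k$. By backward induction this holds for all $k$. Two points of $I_k$ differ by at most its length, whence
\begin{align}\label{eq:voilip}
|\VoI^g_k(x)-\VoI^{g'}_k(x)|\le\lambda T\|\Delta\|_\infty.
\end{align}
As $0\le s'\le1/4$, the two transmission probabilities at a common error $x$ differ by at most $\eta:=\frac14\alpha\lambda T\|\Delta\|_\infty$.

\textbf{2)} For the zero trajectory, set $\Gamma_T:=0$. Backward induction in \eqref{eq:bellman} shows that $V^0_k(x)-\|x\|^2_{\Gamma_k}$ is constant in $x$ and that $\VoI^0_k(x)=\|Ax\|^2_{\Gamma_{k+1}}\ge0$. By \eqref{eq:voilip}, $\VoI^g_k\ge-\lambda T$ for every $g\in[-1,1]^T$. Every transmission probability is thus at least $q:=1/(1+\exp(\alpha\lambda T))$.

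\textbf{3)} Run the Boltzmann policies for $g$ and $g'$ with the same $e_0$, $W_k$ and $\theta_k$, and call the resulting processes $(e_k,\gamma_k)$ and $(e'_k,\gamma'_k)$. Let $d_k$ be the probability of the event
\begin{align*}
F_k:=\{\gamma_k\ne\gamma'_k\}\cup\{e_{k+1}\ne e'_{k+1}\},
\end{align*}
with $d_{-1}:=0$. If $e_k=e'_k$, then $F_k$ requires $\theta_k$ to fall in an interval of length at most $\eta$. The case $e_k\ne e'_k$ has probability at most $d_{k-1}$. In that case $F_k$ requires $\theta_k>q$, since otherwise both sensors transmit and $e_{k+1}=e'_{k+1}=W_k$. Because $\theta_k$ is independent of $(e_k,e'_k)$,
\begin{align*}
d_k\le\eta+(1-q)\,d_{k-1}.
\end{align*}
Hence $|m^\omega_k(g)-m^\omega_k(g')|\le d_k\le\eta/q$ for all $k$. Averaging over $\omega$ gives \eqref{eq:lip}.
\end{proof}

\end{document}
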